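# A Small Amount of Randomness Removes the Momentum Floor of REG

Claude

*Autonomous unpublished manuscript*

## Abstract

Row normalization is a cheap substitute for the orthogonalization step of Muon. For the version of the REG optimizer that stores its normalized momentum, Liu et al. (2025) proved $\liminf_k g_k\le L\alpha m/2+2m\beta$. Here $g_k$ is the sum of the row norms of the $m\times n$ gradient, $\alpha$ is the step size, and $\beta=\mu/(1-\mu)$ for momentum $\mu$. The second term does not vanish with the step size. We show that from their zero initial momentum the exact worst-case floor is $\max\{1,2m-2\}\beta$, and that arbitrarily small randomization removes it.

Suppose that the initial state has a density and that the momentum coefficient is redrawn at each step from an arbitrarily narrow interval. Under the same assumptions on the objective, the long-run average of $g_k$ is almost surely at most $KL\alpha m/2+m\sqrt{KL\alpha\beta}$, where $K$ is independent of $\alpha$ and $\mu$. With suitable decreasing steps, the gradient converges to zero for every $\mu\in(0,1)$. No redrawing is needed while the gradient rows have norm at most $\beta$, and then $K=(n+1)/(n-1)$. A quadratic attains $m\sqrt{L\alpha\beta}$ on an open set of initial states, so the leading constant is sharp as $n\to\infty$.

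## 1 Introduction

Several recent optimizers for large language models treat each weight matrix as a single object. Muon (Jordan et al., 2024) orthogonalizes the momentum matrix, and REG (Liu et al., 2025) rescales its rows. The convergence theory of REG concerns the recursion

$$M_{k+1}=\operatorname{normal}\big(\mu M_k+(1-\mu)\nabla f(W_k)\big),\qquad W_{k+1}=W_k-\alpha M_{k+1},\tag{1}$$

where $\operatorname{normal}$ divides each row by its Euclidean norm $|\cdot|$. Write $G_k=\nabla f(W_k)\in\mathbb R^{m\times n}$, let $G_{k,i}$ be its $i$-th row, and put $g_k=\sum_i|G_{k,i}|$ and $\beta=\mu/(1-\mu)$. For $L$-smooth $f$ bounded below and $M_0=0$, Theorem 4 of Liu et al. states that

$$\liminf_{k\to\infty}g_k\le \frac{L\alpha m}{2}+2m\beta .\tag{2}$$

At $\mu=0.95$ the second term is $38m$, however small the step. Liu et al. leave open whether the gradient can be driven to zero when $\mu>0$. The difficulty is that (1) feeds the normalized matrix back into the buffer, so the buffer is not an average of past gradients.

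We answer this question by following volumes of initial states. A large gradient must either decrease the objective or expand volume in the state space, and both resources are limited. Our contributions are the following.

- **Removal of the floor.** After an arbitrarily small randomization, the term $2m\beta$ is replaced by $O(m\sqrt{L\alpha\beta})$. The bound controls the average of $g_k$ and has a finite-time form (Theorems 1 and 2).
- **Convergence for every momentum.** With nonincreasing, square-summable, non-summable steps, the randomized recursion satisfies $\nabla f(W_k)\to0$ almost surely (Theorem 2).
- **A matching lower bound.** The value $m\sqrt{L\alpha\beta}$ is attained on an open set of initial states (Theorem 3).
- **The exact floor without randomness.** In the original setting we strictly improve (2) for all parameter values and determine its exact limit as $\alpha\to0$ (Theorem 4). The limit is positive, so a change such as random initialization is necessary.

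## 2 Related Work

**Normalized optimizers.** Cutkosky and Mehta (2020) analyzed normalized SGD with momentum, and Pethick et al. (2025) and Kovalev (2025) treated general norms. For row normalization, Deng et al. (2026) obtained $O(\epsilon^{-4})$ stochastic complexity. Related methods are studied by Xu et al. (2026), Yuan et al. (2026), and Zhang and Lin (2026). These analyses use a linear momentum buffer and normalize only the update, as does the practical version of REG. Their central estimate, that the buffer tracks the gradient, fails for (1): in the example of Theorem 4, a row of the buffer points against the gradient forever. To our knowledge, (2) is the best previous bound for (1).

**Volume and random initialization.** Random initialization is known to avoid strict saddles (Lee et al., 2016), and O'Neill and Wright (2017) perturb the initial velocity of the heavy-ball method for this purpose. Those results use stable manifolds of critical points, whereas the trajectories we must exclude need not approach a critical point.

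For one row, (1) is a discretization of the unit-speed dynamics used for sampling by Ver Steeg and Galstyan (2021) and Robnik et al. (2022). De Luca and Silverstein (2022) use related dynamics for optimization. The continuous-time link between volume change and objective change comes from this literature. Our Lemma 3 is a change-of-variables estimate in the spirit of Ruelle (1996) and Jarzynski (1997). The new ingredient is that the discrete map (1) expands volume in excess of the continuous-time law, by an amount that controls the gradient norm.

## 3 Algorithm

### 3.1 Motivation

Each row of (1) is updated by $u\mapsto(u+a)/|u+a|$, where $a=G_{k,i}/\beta$. If $|a|<1$ and $u=-a/|a|$, the row does not turn and the step goes uphill. This causes the floor in (2). Such a state is repelling, however, since nearby directions separate by the factor $1/(1-|a|)$.

To quantify this effect for all directions, let

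$$\omega(t)=t-\log(1+t)=t^2\int_0^1\frac{z\,dz}{1+tz},\qquad t\ge0 .$$

This function is convex and increasing, and $\omega(t)/t^2$ is decreasing. Since $e^{\sqrt{2z}}\ge1+\sqrt{2z}+z$,

$$\omega(t)\le z\quad\Longrightarrow\quad t\le z+\sqrt{2z}.\tag{3}$$

**Lemma 1.** *Let $|u|=1$ and $u+a\neq0$. Put*

$$t=|a|,\quad r=|u+a|,\quad v=\frac{u+a}{r},\quad c=\langle u,v\rangle,\quad x=\langle a,u\rangle,\quad y=\langle a,v\rangle,\quad d=y-x .$$

*Then*

$$x=rc-1,\quad y=r-c,\quad d=(1+r)(1-c)\ge0,\quad t^2=y^2+1-c^2=(1-r)^2+2r(1-c).\tag{4}$$

*Moreover:*

*(a) $\omega(t)\le y-\log r$.*

*(b) If $t\le1$, then $c\ge r/2>0$ and $\omega(t)\le y-\log r+\log c+d$.*

*(c) $t-y\le2$, and if $t>1$ then $t-y\le\min\{1,\sqrt d\}$.*

**Proof.** The identities (4) follow from $a=rv-u$. They imply $2ry=r^2+t^2-1$ and $2rc=r^2+1-t^2$.

(a) Let $H(z)=(z^2+t^2-1)/(2z)-\log z$. Since $|r-1|\le t$, we have $H'(z)=((z-1)^2-t^2)/(2z^2)\le0$ on $[r,1+t]$. Hence $y-\log r=H(r)\ge H(1+t)=\omega(t)$.

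(b) The formula for $2rc$ gives $c\ge r/2$. The right side of the claimed inequality is

$$P(c)=r-1-\log r+(2+r)(1-c)+\log c .$$

The function $z\mapsto\omega(\sqrt z)$ is concave, with derivative $1/(2+2\sqrt z)$. Its tangent at $(1-r)^2$ gives

$$\omega(t)\le T(c):=\omega(|1-r|)+\frac{r(1-c)}{1+|1-r|}.$$

Part (a) with $a=(r-1)u$ gives $\omega(|1-r|)\le r-1-\log r$, that is, $T(1)\le P(1)$.

If $r\ge1$, then $c\ge1/2$, so $\log c\ge-2(1-c)$ and $P(c)\ge P(1)+r(1-c)\ge T(c)$.

If $r<1$, then $P-T$ is concave on $[r/2,1]$, so it suffices to check the other endpoint:

$$P(r/2)-T(r/2)=\tfrac32r-\tfrac12r^2+\log(1-r/2)\ge r+\log(1-r/2)\ge0 .$$

(c) If $t\le1$, then $t-y\le2t\le2$. If $t>1$, then $y>0$, so $c<r$. Thus $t-y\le\sqrt{1-c^2}$, and $1-c^2\le(1-c)(1+r)=d$. ∎

### 3.2 Two Sources of Randomness

From now on $n\ge2$. In the setting $m\le n$ of Liu et al., this excludes only scalars. The state space is $\mathcal X=\mathbb R^{m\times n}\times(S^{n-1})^m$. It carries the measure $\nu$, the product of Lebesgue measure and the uniform probability measures $\sigma$ on the spheres.

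**Random start.** A start $(W_0,M_0)$ is *diffuse* if it has a density, either with respect to $\nu$ or on $\mathbb R^{m\times n}\times\mathbb R^{m\times n}$. An arbitrarily small Gaussian perturbation of $(\bar W,0)$ is an example.

For finite-time bounds we use the *standard start* of radius $\rho>0$. All its rows are independent. The rows of $W_0$ are uniform in balls of radius $\rho$ around the rows of a fixed $\bar W$, and those of $M_0$ are uniform unit vectors.

**Momentum jitter.** When $|a|>1$, the map $u\mapsto v$ folds the sphere and its Jacobian vanishes on the fold. To handle such steps, we allow $\mu$ to be replaced by $\mu_k=\beta/(\beta+s_k)$. The scalars $s_k$ are uniform on $[1-\delta,1+\delta]$, independent of each other and of the start.

### 3.3 The Recursion Analyzed

For deterministic steps $\alpha_0\ge\alpha_1\ge\dots>0$, we study

$$M_{k+1}=\operatorname{normal}(M_k+s_kG_k/\beta),\qquad W_{k+1}=W_k-\alpha_kM_{k+1}.\tag{5}$$

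When $\delta=0$ and the step is constant, this is exactly (1). We distinguish two regimes, with the following constants.

| Regime | Jitter | $\lambda$ | $\kappa$ |
|---|---|---|---|
| Exact (E) | $\delta=0$ | $\dfrac1{n-1}$ | $1+2\lambda=\dfrac{n+1}{n-1}$ |
| Jittered (J) | $0<\delta\le\dfrac1{20}$ | $\delta+\dfrac{9\log(1/\delta)}{n-1}$ | $1+4\lambda$ |

In both regimes, let $K=\kappa/(1-8\delta)$.

## 4 Theoretical Convergence Analysis

We keep the two assumptions of Liu et al. The proofs are in Appendix A.

**Assumption 1.** $\|\nabla f(X)-\nabla f(Y)\|_F\le L\|X-Y\|_F$ for all $X,Y$.

**Assumption 2.** $f\ge f^*>-\infty$. We write $\Delta=f(W_0)-f^*$.

Our first result is a descent inequality over the whole run. Individual steps may increase $f$.

**Theorem 1 (Descent with high probability).** *Let $\mu,\zeta\in(0,1)$ and run (5) from the standard start. Put $\ell=2\log(1+\alpha_0/\rho)+6\log(2/\zeta)$ and*

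$$R_N=\lambda\alpha_0(m\beta+2g_0)+m\beta\Big(\ell\alpha_0+4\sum_{k=1}^{N-1}\frac{\alpha_k}{k}\Big).$$

*There is an event of probability at least $1-\zeta$ on which*

$$f(W_N)+(1-8\delta)\,\beta\sum_{k<N}\alpha_k\sum_{i=1}^m\omega\Big(\frac{|G_{k,i}|}{\beta}\Big)\le f(W_0)+\frac{\kappa Lm}{2}\sum_{k<N}\alpha_k^2+R_N .\tag{6}$$

*In regime (J), this holds for every $N\ge1$. In regime (E), it holds for every $N\ge1$ such that $|G_{k,i}|\le\beta$ for all $i$ and all $k<N$.*

*If $\alpha_k\equiv\alpha$, then on the same event and for the same $N$,*

$$\frac1N\sum_{k<N}g_k\le A_N+\sqrt{2m\beta A_N},\qquad A_N=\frac{KL\alpha m}{2}+\frac{\Delta+R_N}{(1-8\delta)\alpha N}.\tag{7}$$

For a constant step, $R_N/(\alpha N)=O(\log N/N)$. The radius $\rho$ enters only through a logarithm. Letting $N\to\infty$ gives the replacement for (2).

**Theorem 2 (No momentum floor).** *Let $\mu\in(0,1)$ and run (5) from a diffuse start. In regime (J), the following statements hold almost surely. In regime (E), they hold almost surely on the event that $\max_i|G_{k,i}|\le\beta$ for all large $k$.*

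*(a) If $\alpha_k\equiv\alpha$, then*

$$\limsup_{N\to\infty}\frac1N\sum_{k<N}g_k\le\frac{KL\alpha m}{2}+m\sqrt{KL\alpha\,\frac{\mu}{1-\mu}} .\tag{8}$$

*(b) If $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$, then $\|\nabla f(W_k)\|_F\to0$.*

Regime (J) requires nothing of $f$ beyond Assumptions 1 and 2. The row condition in regime (E) implies $g_k\le m\beta$, a range in which (2) gives no information. The condition holds automatically when the momentum is large and the steps are small.

**Corollary 1.** *In regime (E), on the event of Theorem 1, suppose that*

$$\Delta+\frac{\kappa Lm}{2}\sum_{k<N}\alpha_k^2+R_N\le\frac{\beta^2}{2L}.$$

*Then $|G_{k,i}|\le\beta$ for all $i$ and all $k\le N$.*

*In particular, suppose that $\beta^2$ exceeds the maximum of $2L\Delta$ over the support of the standard start. Then every sufficiently small multiple of a schedule from Theorem 2(b) gives $\nabla f(W_k)\to0$ with probability at least $1-\zeta$, without jitter.*

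Decreasing steps are needed in Theorem 2(b). Even for $\mu=0$ and $f=\frac L2\|W\|_F^2$, a row of length $\alpha/2$ changes sign forever, so the constant-step claim in Theorem 3 of Liu et al. does not hold as stated. Gonon et al. (2026) discuss the same obstruction for Muon. With momentum, the obstruction has the size of the square-root term in (8).

**Theorem 3 (Sharpness).** *Let $f(W)=\frac L2\|W\|_F^2$, $\alpha_k\equiv\alpha$ and $L\alpha<\beta$. In regime (E), there is a nonempty open set of starts in $\mathcal X$ from which all gradient rows stay below $\beta$ in norm and*

$$\lim_{k\to\infty}g_k=m\sqrt{L\alpha\beta}.$$

*In regime (J), let $\epsilon>0$ and let $\delta$ be small enough in terms of $\epsilon$ and $L\alpha/\beta$. Then $g_k\ge(1-\epsilon)m\sqrt{L\alpha\beta}$ for all $k$, from a nonempty open set of starts.*

In regime (E), the ratio of (8) to this lower bound tends to $\sqrt{(n+1)/(n-1)}$ as $\alpha\to0$. For example, take $\mu=0.95$, $L\alpha=10^{-3}$ and $n=1000$. The bound (2) exceeds $38m$. The bound (8) is below $0.139m$ in regime (E), against the lower bound $0.137m$. It is below $0.156m$ in regime (J) with $\delta=10^{-3}$.

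Finally, we return to the original deterministic setting.

**Theorem 4 (The exact floor from zero momentum).** *Let $\delta=0$ and $M_0=0$.*

*(a) If $\alpha_k\equiv\alpha$ and the recursion is well defined, then*

$$\liminf_{k\to\infty}g_k\le\max\Big\{m\beta,\ \ 2(m-1)\beta+\frac{L\alpha m}{2}+\min\big\{\beta,\sqrt{2mL\alpha\beta}\big\}\Big\}.$$

*(b) For every $b\in(0,\beta)$, there are a convex $f$ satisfying Assumptions 1 and 2 and a nonempty open set of $W_0$ with the following property. For every schedule with $\sum_k\alpha_k=\infty$, we have $g_k=\max\{1,2m-2\}\,b$ for all large $k$.*

The bound in (a) is smaller than (2) by at least $\beta$. Together, (a) and (b) show that the worst-case value of $\liminf_k g_k$ tends to $\max\{1,2m-2\}\beta$ as $\alpha\to0$.

## 5 Conclusion

From zero initial momentum, the normalized-buffer version of REG has a worst-case floor of order $m\mu/(1-\mu)$ that no non-summable step schedule removes. A diffuse start and an arbitrarily narrow momentum jitter eliminate it. The remaining constant-step error has order $m\sqrt{L\alpha\mu/(1-\mu)}$ for small steps, and decreasing steps give convergence of the gradient to zero.

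## Limitations

The results concern exact gradients and $\ell_2$ normalization without weight decay, and we report no experiments. For fixed $\mu$ and $\alpha\propto N^{-1/2}$, (7) gives the rate $O(N^{-1/4})$. This is slower than the deterministic rate of methods with a linear buffer, and we claim sharpness only for the long-run error. We do not know whether Theorem 2 remains true when both the jitter and the row condition are dropped.

## Appendix A. Additional Proofs

Along a run whose momentum rows are unit vectors, write

$$a_{k,i}=\frac{G_{k,i}}\beta,\quad t_{k,i}=|a_{k,i}|,\quad x_{k,i}=\langle a_{k,i},M_{k,i}\rangle,\quad y_{k,i}=\langle a_{k,i},M_{k+1,i}\rangle,\quad d_{k,i}=y_{k,i}-x_{k,i}.$$

Lemma 1 applies to the pair $(M_{k,i},\,s_ka_{k,i})$. Its quantities $t,x,y,d$ are then $s_k$ times those above. In particular, $d_{k,i}\ge0$.

Since $\|M_{k+1}\|_F^2=m$, Assumption 1 and the Cauchy–Schwarz inequality give

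$$\sum_i|G_{k+1,i}-G_{k,i}|\le Lm\alpha_k .\tag{9}$$

### A.1 Two consequences of smoothness

**Lemma 2.** *For every well-defined run started in $\mathcal X$,*

$$\beta\sum_{k<N}\alpha_k\sum_iy_{k,i}\le f(W_0)-f(W_N)+\frac{Lm}2\sum_{k<N}\alpha_k^2,\tag{10}$$

$$\beta\sum_{k<N}\alpha_k\sum_id_{k,i}\le\alpha_0(m\beta+2g_0)+\theta Lm\sum_{k<N}\alpha_k^2,\tag{11}$$

*with $\theta=2$. If $t_{k,i}\le1$ for all $i$ and all $k<N$, one can take $\theta=1$.*

**Proof.** Smoothness gives $f(W_{k+1})\le f(W_k)-\alpha_k\langle G_k,M_{k+1}\rangle+Lm\alpha_k^2/2$. Summing proves (10).

For a unit vector $v$, let $\psi(a,v)=\max\{1,|a|\}-\langle a,v\rangle$, so that $0\le\psi\le1+2|a|$. This function is $2$-Lipschitz in $a$, and $1$-Lipschitz on the unit ball. Fix a row and omit its index. Then $d_k=\psi(a_k,M_k)-\psi(a_k,M_{k+1})$. Since $\psi\ge0$ and the steps are nonincreasing,

$$\begin{aligned}\sum_{k<N}\alpha_kd_k&\le\alpha_0\psi(a_0,M_0)+\sum_{k=1}^{N-1}\alpha_k\big[\psi(a_k,M_k)-\psi(a_{k-1},M_k)\big]\\&\le\alpha_0(1+2t_0)+\theta\sum_{k=1}^{N-1}\alpha_{k-1}|a_k-a_{k-1}| .\end{aligned}$$

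Sum over the rows and apply (9). ∎

### A.2 The volume bound

In the notation of Lemma 1, define

$$\Lambda(u,a)=\frac{\pi\,|c|}{r^{n-1}},\qquad \pi=\begin{cases}1,&|a|\le1,\\ 1/(1+\delta),&|a|>1,\ c>0,\\ \delta/(1+\delta),&|a|>1,\ c<0.\end{cases}$$

We discard the set $\{u:1+\langle a,u\rangle=0\}$. It is $\sigma$-null because $n\ge2$, and it contains every $u$ with $r=0$ or $c=0$. Put $\Lambda_{k,i}=\Lambda(M_{k,i},s_ka_{k,i})$.

**Lemma 3.** *Fix the sequence $(s_k)$. From a diffuse start, the recursion is almost surely well defined, and $(W_k,M_k)$ has a density with respect to $\nu$ for every $k\ge1$. From the standard start,*

$$\mathbb E\prod_{k<N}\prod_i\Lambda_{k,i}\le(1+N\alpha_0/\rho)^{mn}.\tag{12}$$

**Proof.**

**Step 1. One row.** Fix $a$. The derivative of $u\mapsto v$ is $1/r$ times the orthogonal projection from $u^\perp$ to $v^\perp$. This projection has absolute determinant $|c|$, so the Jacobian is $|c|/r^{n-1}$.

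Given $v$, the number $y=\langle a,v\rangle$ is known, and (4) determines $c^2$. The sign of $c$ then determines $r=y+c$ and $u=rv-a$. So $v$ has at most one preimage for each sign of $c$. When $|a|\le1$, only $c>0$ occurs. In all cases, the weights $\pi$ of the preimages sum to at most one. The area formula therefore gives, for Borel $h\ge0$,

$$\int h(v(u))\,\Lambda(u,a)\,d\sigma(u)=\int h(v)\sum_{u\mapsto v}\pi(u)\,d\sigma(v)\le\int h\,d\sigma .$$

**Step 2. One iteration.** Let $\Phi_k$ be the map on $\mathcal X$ defined by (5). For fixed $W$, the momentum rows are updated separately. Apply Step 1 to each row, integrate over $W$, and use translation invariance:

$$\int (h\circ\Phi_k)\prod_i\Lambda_{k,i}\,d\nu\le\iint h(W-\alpha_kV,V)\,d\sigma^m(V)\,dW=\int h\,d\nu .\tag{13}$$

The same argument works with $\pi\equiv1/2$, for which the product is positive almost everywhere. Hence preimages of null sets under $\Phi_k$ are null, and $\Phi_k$ preserves absolute continuity.

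If the start has a density on $\mathbb R^{m\times n}\times\mathbb R^{m\times n}$, polar coordinates show that $(W_0,M_1)$ has a density with respect to $\nu$. By translation invariance, so does $(W_1,M_1)$. This proves the first assertion.

**Step 3. Many iterations.** Let $\mathcal B_N\subset\mathcal X$ consist of the states in which every row of $W-\bar W$ has norm at most $\rho+N\alpha_0$. The standard start is uniform on $\mathcal B_0$, and its $N$-th iterate lies in $\mathcal B_N$. Start from $h=\mathbf 1_{\mathcal B_N}$ and apply (13) $N$ times. This bounds the expectation in (12) by $\nu(\mathcal B_N)/\nu(\mathcal B_0)=(1+N\alpha_0/\rho)^{mn}$. ∎

### A.3 Proof of Theorem 1

We omit the indices $k,i$ in the first three steps. We first prove the row inequality

$$(1-8\delta)\,\omega(t)\le y+\lambda d+\frac{\log\Lambda}{n-1}+Z.\tag{14}$$

Here $Z=0$ in regime (E). In regime (J),

$$Z=(s-1)x+Q-2\delta\,\omega(t),\qquad Q=\max\Big\{0,\ \log\frac{\delta^3}{|1+sx|}\Big\}.$$

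**Step 1. The row inequality in regime (E).** We only need steps with $t\le1$, for which $\pi=1$. Add Lemma 1(a) with weight $\frac{n-2}{n-1}$ to Lemma 1(b) with weight $\frac1{n-1}$. The result is (14).

**Step 2. The row inequality in regime (J).** Since $\omega$ increases and $\omega(t)/t^2$ decreases, we have $\omega(st)\ge(1-\delta)^2\omega(t)$. Lemma 1(a) gives

$$(1-2\delta)\,\omega(t)\le sy-\log r=sy+\frac{\log\Lambda}{n-1}+\frac1{n-1}\log\frac1{\pi|c|}.\tag{15}$$

If $st>1$, then $t\ge0.95$, and so $\omega(t)\ge1/4$. Consequently,

$$\log(1/\pi)\le4\delta\,\omega(t)+\log(1/\delta)\,\mathbf 1_{\{c<0\}} .$$

By (4), $sd=(1+r)(1-c)$ and $|c|=|1+sx|/r$. If $c\ge1/2$, then $\log(1/c)\le2(1-c)\le2sd$. If $c<1/2$, then $1+r\le2sd$, and

$$\log\frac1{|c|}+\log\frac1\delta\le\log r+4\log\frac1\delta+Q\le4(1+r)\log\frac1\delta+Q\le8sd\log\frac1\delta+Q .$$

Since $8s\le9$, in both cases

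$$\log\frac1{\pi|c|}\le9d\log\frac1\delta+4\delta\,\omega(t)+Q .$$

Also, $sy=y+(s-1)x+(s-1)d\le y+(s-1)x+\delta d$. Substitute these two bounds into (15), using $1/(n-1)\le1$ for the nonnegative terms $4\delta\omega(t)$ and $Q$. This gives (14).

**Step 3. The jitter terms.** Condition on the start and on $s_0,\dots,s_{k-1}$. Then $x$ and $t$ are fixed, $|x|\le t$, and $s$ is uniform on $[1-\delta,1+\delta]$.

For $z>0$, the inequality $\sinh(z)/z\le e^{\omega(z)}$ is equivalent to $\tanh z\le z$. Taking $z=\delta|x|/2$ and using convexity of $\omega$ gives

$$\mathbb E\,e^{(s-1)x/2}\le e^{\omega(\delta t/2)}\le e^{\delta\omega(t)/2}.$$

Next, $Q$ vanishes identically unless $|x|\ge(1-\delta^3)/(1+\delta)\ge0.95$. In that case $\omega(t)\ge1/4$, and $1+sx$ has density at most $1/(1.9\delta)$. Therefore

$$\mathbb E\,e^{Q/2}\le1+\frac1{1.9\delta}\int_{-\delta^3}^{\delta^3}\Big(\sqrt{\delta^3/|z|}-1\Big)dz=1+\frac{\delta^2}{0.95}\le e^{\delta\omega(t)/2}.$$

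The resulting bound $\mathbb E\,e^{Q/2}\le e^{\delta\omega(t)/2}$ also holds when $Q\equiv0$. The Cauchy–Schwarz inequality now gives $\mathbb E\,e^{Z/4}\le1$.

By convexity of the exponential, the conditional mean of $\exp(\sum_iZ_{k,i}/(4m))$ is at most one. Thus $\exp(\sum_{k<N}\sum_iZ_{k,i}/(4m))$ is a nonnegative supermartingale starting at one. By Ville's maximal inequality, with probability at least $1-\zeta/2$,

$$\sum_{k<N}\sum_iZ_{k,i}\le4m\log(2/\zeta)\qquad\text{for all }N.\tag{16}$$

This is trivially true in regime (E).

**Step 4. The volume terms.** Apply Markov's inequality to (12) with failure probability $\zeta/(2N(N+1))$, and take a union bound over $N$. With probability at least $1-\zeta/2$,

$$\sum_{k<N}\sum_i\log\Lambda_{k,i}\le mn\log(1+N\alpha_0/\rho)+\log(4N^2/\zeta)\qquad\text{for all }N\ge1 .\tag{17}$$

Let $e_k=\sum_i\big(\frac{\log\Lambda_{k,i}}{n-1}+Z_{k,i}\big)$ and $S_N=\sum_{k<N}e_k$. We have $n/(n-1)\le2$ and $1+N\alpha_0/\rho\le N(1+\alpha_0/\rho)$. So on the event where both (16) and (17) hold,

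$$S_N\le B_N:=m(\ell+4\log N)\qquad\text{for all }N\ge1 .$$

**Step 5. Summation.** Let $N$ be as in the theorem. Since the steps are nonincreasing, summation by parts gives

$$\begin{aligned}\sum_{k<N}\alpha_ke_k&=\alpha_{N-1}S_N+\sum_{k=1}^{N-1}(\alpha_{k-1}-\alpha_k)S_k\\&\le\alpha_0B_1+\sum_{k=1}^{N-1}\alpha_k(B_{k+1}-B_k)\le m\Big(\ell\alpha_0+4\sum_{k=1}^{N-1}\frac{\alpha_k}k\Big).\end{aligned}$$

Multiply (14) by $\beta\alpha_k$ and sum over $i$ and $k<N$. Apply the last display and Lemma 2, with $\theta=1$ in regime (E) and $\theta=2$ in regime (J). In both regimes $\kappa=1+2\theta\lambda$, so we obtain (6).

For a constant step, (6), Assumption 2 and Jensen's inequality give

$$\omega\Big(\frac1{m\beta N}\sum_{k<N}g_k\Big)\le\frac{A_N}{m\beta}.$$

Now (3) yields (7). ∎

### A.4 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.**

**Step 1. The standard start.** In regime (E), first restrict attention to runs that satisfy the row condition at every step. Since $\zeta$ is arbitrary, almost every run under consideration satisfies (6) for all $N$, with some finite $\ell$. For a constant step, $A_N\to KL\alpha m/2$, and (7) gives (a).

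For (b), the Cauchy–Schwarz inequality gives $\sum_{k\ge1}\alpha_k/k<\infty$, so $R_N$ is bounded. By (6) and Jensen's inequality, $\sum_k\alpha_k\,\omega(g_k/(m\beta))<\infty$. Hence, for every $\epsilon>0$,

$$\sum_{j:\,g_j\ge\epsilon}\alpha_j<\infty .$$

Because $\sum_j\alpha_j=\infty$, we have $g_j<\epsilon$ infinitely often. Apply (9) from $k$ up to the first $j\ge k$ with $g_j<\epsilon$. This gives

$$g_k\le\epsilon+Lm\sum_{j\ge k:\,g_j\ge\epsilon}\alpha_j .$$

The sum tends to zero as $k\to\infty$. Since $\epsilon$ is arbitrary, $\|G_k\|_F\le g_k\to0$.

**Step 2. Diffuse starts.** Countably many sets $\mathcal B_0$ cover $\mathcal X$. Thus Step 1 applies to $\nu$-almost every start, almost surely in $(s_k)$.

By Lemma 3, for each $k_0\ge1$ the state $(W_{k_0},M_{k_0})$ has a density with respect to $\nu$. It is independent of $(s_k)_{k\ge k_0}$, so Step 1 applies to the run restarted at $k_0$. Both conclusions are unaffected by finitely many steps. Take $k_0=1$ in regime (J), and take the union over $k_0$ in regime (E). ∎

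**Proof of Corollary 1.** Applying smoothness at $W-\nabla f(W)/L$ gives $\|\nabla f(W)\|_F^2\le2L(f(W)-f^*)$. Hence $\|G_0\|_F\le\beta$.

Suppose that the row condition holds for all $k<j$, where $1\le j\le N$. Then (6) applies at $j$. Since $R_j\le R_N$, it gives $f(W_j)-f^*\le\beta^2/(2L)$, and so $\|G_j\|_F\le\beta$. The first assertion follows by induction.

Now scale a square-summable schedule by a factor tending to zero. Both $\sum_k\alpha_k^2$ and $\sup_NR_N$ tend to zero, uniformly over $\mathcal B_0$. For a small enough factor, the hypothesis therefore holds for all $N$, and Theorem 2(b) applies. ∎

### A.5 Proof of Theorem 3

**Step 1. A planar map.** Put $\eta=L\alpha/\beta\in(0,1)$. The rows evolve separately. For one row, let $u$ be its momentum and $a$ its gradient divided by $\beta$. The next pair is $v=(u+sa)/r$ and $a-\eta v$.

Let $x=\langle a,u\rangle$ and $q=|a\wedge u|=\sqrt{|a|^2-x^2}$. Since $(a-\eta v)\wedge v=(a\wedge u)/r$, these two numbers evolve by

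$$x^+=\frac{x+s(x^2+q^2)}{r}-\eta,\qquad q^+=\frac qr,\qquad r=\sqrt{(1+sx)^2+s^2q^2}.\tag{18}$$

For $s=1$, the first equation reads $x^+=r-(1+x)/r-\eta$.

**Step 2. An attracting fixed point.** Let $s=1$ and $c=1-\eta/2\in(1/2,1)$. The point $x_*=-\eta/2$, $q_*=\sqrt{1-c^2}$ has $r=1$ and is fixed by (18). At this point $|a|^2=x_*^2+q_*^2=\eta$. The derivative of the map there is

$$\begin{pmatrix}c^2+c-1&(1+c)q_*\\-cq_*&c^2\end{pmatrix}.$$

Its determinant is $c$ and its trace is $(2c-1)(1+c)$. Thus $|\det|<1$ and $|\operatorname{tr}|<1+\det$, so both eigenvalues lie in the open unit disk. In a suitable norm, the map is therefore a strict contraction on every sufficiently small ball around $(x_*,q_*)$.

**Step 3. Conclusion.** Choose such a ball on which $q>0$ and $|a|<1$. The starts with every row in its interior form a nonempty open subset of $\mathcal X$. From these starts, $|G_{k,i}|<\beta$ for all $k$, and $|G_{k,i}|\to\beta\sqrt\eta=\sqrt{L\alpha\beta}$.

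For regime (J), shrink the ball so that $|a|\ge(1-\epsilon)\sqrt\eta$ on it. By continuity, (18) maps the closed ball into itself for every $s$ sufficiently close to $1$. ∎

### A.6 Proof of Theorem 4

**Step 1. The upper bound.** The momentum rows are unit vectors from $k=1$ on, so Lemma 2 applies to the run started there. It gives

$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\sum_iy_{k,i}\le\frac{L\alpha m}{2\beta},\qquad\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\sum_id_{k,i}\le\frac{2L\alpha m}\beta .$$

We may assume $\liminf_kg_k>m\beta$. Then for every large $k$, some row has $t_{k,i}>1$. Apply the second bound of Lemma 1(c) to that row and the first bound to the others:

$$\frac{g_k}\beta\le\sum_iy_{k,i}+2(m-1)+\min\Big\{1,\Big(\sum_id_{k,i}\Big)^{1/2}\Big\}.$$

Averaging over $k$ and using the concavity of $z\mapsto\min\{1,\sqrt z\}$ proves (a).

**Step 2. The lower bound for one row.** Let $w_i$ be the first entry of row $i$ of $W$, and let $\mathbf e=(1,0,\dots,0)$. Define the Huber function $h$ by

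$$h(0)=0,\qquad h'(z)=\max\{-b,\min\{b,Lz/2\}\}.$$

It is convex, nonnegative and $(L/2)$-smooth, and $h(z)\ge bz-b^2/L$.

For $m=1$, take $f(W)=h(w_1)$ and start with $w_1<0$. Then $M_1=-\mathbf e$. Since $-1+h'/\beta<0$ everywhere, $M_k=-\mathbf e$ for all $k\ge1$. Hence $w_1\to\infty$, and $g_k=b$ for all large $k$.

**Step 3. The lower bound for several rows.** For $m\ge2$, take $f=\varphi\circ F$, where

$$F(W)=\sum_{i<m}\big(h(w_i)+bw_m\big),\qquad\varphi'(z)=\max\Big\{0,\ \min\Big\{1,\ 1+\frac{Lz}{2m^2b^2}\Big\}\Big\}.$$

The function $\varphi$ is convex, nondecreasing and bounded below, so $f$ is convex and bounded below. Since $\|\nabla F\|_F\le mb$, the gradient $\nabla f=\varphi'(F)\nabla F$ is Lipschitz with constant at most $L/2+L/2=L$.

Start in the open set where $w_i<0$ and $w_i+w_m>b/L$ for all $i<m$. Whenever the latter inequalities hold, we have $F>0$ and $\varphi'(F)=1$. The gradient rows are then $h'(w_i)\mathbf e$ for $i<m$, and $(m-1)b\,\mathbf e$ for $i=m$.

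Thus $M_{1,i}=-\mathbf e$ for $i<m$, and $M_{1,m}=\mathbf e$. A step with this momentum preserves every sum $w_i+w_m$. Because $|h'|\le b<\beta$, the following update leaves the momentum unchanged. By induction, the momentum is constant for all $k\ge1$. Therefore $w_i\to\infty$ for each $i<m$, and $g_k=2(m-1)b$ for all large $k$. ∎
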